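# A BACKWARD STABLE ARITHMETIC FOR MATRICES AND INDEFINITE QUADRATIC FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for hyperbolic transformations are hard to combine, because a small error in the output of one step need not correspond to a small error in its input. We construct a matrix arithmetic in which errors can always be passed back. Symmetric matrices are stored as eigendecompositions and general matrices as singular value decompositions. Every sum, difference, product, inverse and congruence is then exact for operands multiplied by matrices within $\epsilon=O(n^{10}u\log(1/u))$ of the identity, where $n$ bounds the dimensions and $u$ is the unit roundoff. We assume that $\epsilon$ is small and that there is no overflow or underflow. The bound does not depend on conditioning, rank or inertia. Hence any formula of depth $d$ is evaluated with backward error of order $d\epsilon$ in each occurrence of each operand, provided that $d\epsilon\le1$ and no exactly singular intermediate result has to be inverted. The algorithms use working precision only and have polynomial expected cost. They use random numbers only to cross very large gaps between singular values. As a special case we obtain a deterministic, row-wise backward stable method for the hyperbolic singular values and right singular vectors of any $m\times n$ matrix, at cost $O((m+n)n^2)$ up to logarithmic and word length factors.

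**Key words.** indefinite quadratic form, downdating, hyperbolic singular value decomposition, multiplicative perturbation, rounding error analysis, backward stability

**AMS subject classifications.** 65F15, 65G50

## 1. Introduction.

Indefinite least squares problems, Cholesky downdating and $H^\infty$ estimation all lead to a matrix

$$M=A^TJA=A_1^TA_1-A_2^TA_2,\qquad J=\operatorname{diag}(I_p,-I_q). \tag{1.1}$$

Forming $M$ destroys information. One would like instead to compute a factorization of $M$ that is exact for a matrix close to $A$, and to keep this property when $M$ is used in further calculations.

Bojanczyk, Higham, and Patel [4] analyze hyperbolic QR factorization when $M$ is positive definite. They prove a mixed backward–forward error bound, and convert it into a backward error bound when $\kappa_2(A_1)u$ is at most of order 1. They also identify the main obstacle, which is that mixed bounds do not compose. Their remedy requires the hyperbolic transformations to be nonoverlapping. Stewart's analysis of sequences of updates and downdates [19] is also of mixed type. Backward stable solvers for the indefinite least squares problem itself are given in [5], [21].

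In this work we show that errors can be made to compose for arbitrary matrix formulas, of which (1.1) is one of the simplest. We store matrices in diagonalized form and construct operations that satisfy

$$
\begin{aligned}
fl(M\pm N)&=T_1^TMT_1\pm T_2^TNT_2,\\
fl(M^{-1})&=T_1^TM^{-1}T_1,\\
fl(B^TMB)&=(T_1BT_2)^TM(T_1BT_2)
\end{aligned}\tag{1.2}
$$

for symmetric $M$ and $N$, and

$$
\begin{aligned}
fl(A\pm B)&=T_1AT_2\pm T_3BT_4,\\
fl(A^{-1})&=A^{-1}T_1,\\
fl(AB)&=T_1AT_2BT_3
\end{aligned}\tag{1.3}
$$

for general $A$ and $B$. In the absence of overflow and underflow, every $T_i$ is within $O(n^{10}u\log(1/u))$ of the identity, provided this quantity is small (Theorem 4.4). For $n=1$ these equations have the form of the model of floating point arithmetic without a guard digit [15, sect. 2.4].

A multiplicative perturbation of a result in (1.2) or (1.3) is a multiplicative perturbation of the operands of the same size. Errors therefore only add along a formula, however ill conditioned the intermediate results are (Theorem 4.5). As for scalars, different occurrences of one operand may receive different perturbations.

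The closest earlier work concerns high relative accuracy; see the survey [8]. Multiplicative perturbation theory [9] underlies the algorithms for rank-revealing decompositions of Demmel et al. [6] and of Dopico, Koev, and Molera [7]. Their error bounds grow with the condition numbers of the outer factors, which are unbounded for a general sum or product. The bounds for Jacobi methods for the hyperbolic SVD [17] involve scaled condition numbers [18]; see [13] for recent work on these methods. Products and quotients are treated in [10], [20], the formula $(I+B_N\cdots B_1)^{-1}$ in [1], and sums and products of pencils in [3]. We know of no earlier algorithms satisfying (1.2) and (1.3) unconditionally, and of no unconditional row-wise backward error bound for the hyperbolic SVD.

Our addition is built on the rank-one update of Gu and Eisenstat [11], used without deflation tolerances. Congruence and multiplication are harder, because both factors may be arbitrarily ill conditioned. We apply the singular values of one factor gradually and show that the intermediate errors are not amplified. A small random perturbation then bounds the number of steps independently of the data.

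Section 2 contains the perturbation results we need. The algorithms are described in section 3 and analyzed in section 4. Section 5 gives applications, including to (1.1).

## 2. Perturbation theory.

Throughout, $n$ bounds the dimensions of all operands, and the constants in $O(\cdot)$ are absolute. Let $\mathcal T(\epsilon)$ be the set of nonsingular matrices with

$$\max(\|T-I\|_F,\|T^{-1}-I\|_F)\le e^\epsilon-1 .$$

This set is closed under transposition and inversion, and $\mathcal T(\epsilon)\mathcal T(\delta)\subseteq\mathcal T(\epsilon+\delta)$. If $\|T-I\|_F\le a\le1/2$, then $T\in\mathcal T(2a)$. Additive errors are converted into multiplicative ones by

$$X+E=(I+EX^+)X\qquad(X\text{ of full column rank}). \tag{2.1}$$

Call a matrix *graded* if it is diagonal with positive, nonincreasing diagonal. Perturbations between graded factors can be moved to the ends of the product, whatever the condition numbers.

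**LEMMA 2.1.** *Let $S_1,\dots,S_N$ be graded, let $a_j=\|T_j-I\|_F$, and suppose $a=\sum_{j=0}^Na_j\le1/15$. Then*

$$T_0S_1T_1\cdots S_NT_N=T'(S_1\cdots S_N)T'',\qquad \|T'-I\|_F,\ \|T''-I\|_F\le8a .$$

*Proof.* If $\|E\|_F\le1/2$, then

$$I+E=(I+X)(I+Y),\qquad\|X\|_F,\|Y\|_F\le2\|E\|_F, \tag{2.2}$$

with $X$ strictly lower triangular and $Y$ upper triangular. Indeed, $\|XY\|_F\le\|X+Y\|_F^2/2$, so the map $X+Y\mapsto E-XY$ sends the ball of radius $2\|E\|_F$ into itself. It has a fixed point by Brouwer's theorem.

Put $S_0=I$. Suppose that the product up to $T_{j-1}$ equals $T'DT''$, where $D=S_0\cdots S_{j-1}$, $T'$ is lower triangular, $T''$ is upper triangular, and

$$1+\|T'-I\|_F,\ \ 1+\|T''-I\|_F\le\exp\Big(6\sum_{i<j}a_i\Big)\le\tfrac32 .$$

This holds for the empty product, $j=0$. Let $U=S_j^{-1}T''S_j$. Since $S_j$ is graded, $\|U-I\|_F\le\|T''-I\|_F$, and so $\kappa_2(U)\le3$. By (2.2), $UT_jU^{-1}=(I+X)(I+Y)$ with $\|X\|_F,\|Y\|_F\le6a_j$. With $D'=DS_j$ we have

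$$T'DT''S_jT_j=\big[T'(I+D'XD'^{-1})\big]\,D'\,\big[(I+Y)U\big].$$

Since $D'$ is graded, $\|D'XD'^{-1}\|_F\le\|X\|_F$, which completes the induction. Finally, $e^{6a}-1\le8a$. □

Next we show that a random point is far from the complex zeros of a polynomial, whatever its coefficients. The device of comparing successive derivatives is familiar from work on anticoncentration, such as [16].

**LEMMA 2.2.** *Let $\phi\ne0$ be a real polynomial in at most $n^2$ variables, of total degree at most $2n$ and of degree at most 2 in each variable. Choose the coordinates of $\xi$ independently and uniformly from arithmetic progressions with $8n^3$ terms and spacing $h$. With probability at least $1/2$, $\phi$ has no complex zero within Euclidean distance $h/(16n)$ of $\xi$.*

*Proof.* Let $P(t)$ be a vector of quadratics, and call $t$ bad if $\|P'(t)\|_2>(8/h)\|P(t)\|_2$. On a closed interval of length $\ell$, Markov's inequality gives $\max\|P'\|_2\le(8/\ell)\max\|P\|_2$. If the whole interval is bad, evaluating at a maximizer of $\|P\|_2$ shows that $\ell<h$. The bad set is thus the positivity set of a polynomial of degree at most 4, and its components are bounded. It has at most two components, each containing at most one point of a progression with spacing $h$.

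Let $P_j$ be the vector of all $j$th order partial derivatives of $\phi$, indexed by ordered tuples. Apply the previous paragraph to each $P_j$, $0\le j<2n$, in each variable, with the other variables fixed. The probability of any bad event is at most $2n\cdot n^2\cdot2/(8n^3)=1/2$.

If no bad event occurs, then $\|P_j(\xi)\|_2\le(8n/h)^j|\phi(\xi)|$ for all $j$. In particular $\phi(\xi)\neq0$. For complex $z$ with $\|z\|_2\le h/(16n)$, Taylor's formula gives

$$|\phi(\xi+z)-\phi(\xi)|\le(e^{1/2}-1)|\phi(\xi)|<|\phi(\xi)|. \qquad\square$$

From now on $S_k=\operatorname{diag}(2I_k,I)$, and $E_l$ denotes the first $l$ columns of the identity. The last lemma shows that a bounded amount of scaling decouples a matrix whose leading block is robustly nonsingular.

**LEMMA 2.3.** *Let $M$ be symmetric of order $s\le n$ and rank $r\ge1$. Let $1\le k<s$, $l=\min(k,r)$, $nu\le\delta\le1/10$, and $2^L\ge u^{-3}$. Suppose that*

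$$\det(Z^TMZ)\ne0\quad\text{for all }Z\in\mathbb C^{s\times l}\text{ with }\|Z-E_l\|_F\le\delta. \tag{2.3}$$

*Let $M'=F^TS_k^LMS_k^LF$, where $F$ is real and $\|F-I\|_F\le\delta$. Let $V\in\mathbb R^{s\times r}$ contain orthonormal eigenvectors for the nonzero eigenvalues of $M'$, in order of decreasing modulus. Then the blocks*

$$V(k+1\colon s,\,1\colon l),\qquad V(1\colon k,\,l+1\colon r) \tag{2.4}$$

*together have Frobenius norm at most $5\sqrt n\,\delta$.*

*Proof.* The leading $l\times l$ block $M_{11}$ is nonsingular, so

$$M=\begin{bmatrix}I\\G^T\end{bmatrix}M_{11}\begin{bmatrix}I&G\end{bmatrix}+\begin{bmatrix}0&0\\0&C\end{bmatrix},\qquad G=M_{11}^{-1}M_{12}.$$

If $l<k$, then $l=r$ and $C=0$.

We first bound $G$. If $G\ne0$, take $Z=[\,I\ \ \xi G/\|G\|_F\,]^T$. Then $\det(Z^TMZ)$ is a polynomial in $\xi$ of degree at most $2l$ with no zero in $|\xi|\le\delta$. Its logarithmic derivative at 0 is $2\|G\|_F$. Hence $\|G\|_F\le l/\delta\le1/u$.

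Next we bound $C$. Let $M_{11}a=\mu a$ with $|\mu|$ minimal and $Cb=\gamma b$ with $|\gamma|$ maximal, where $a$ and $b$ are unit vectors. For

$$Z=E_l+\xi\begin{bmatrix}-Gb\\b\end{bmatrix}a^T$$

we have $Z^TMZ=M_{11}+\xi^2\gamma aa^T$. If $\gamma\ne0$, this is singular when $\xi^2=-\mu/\gamma$. Thus (2.3) gives

$$\|C\|_2\le|\mu|(1+u^{-2})/\delta^2\le2|\mu|u^{-4}.$$

Put $t=2^L$ and $Y=t^{-1}S_k^L[\,I\ \ G\,]^T$. The first $l$ rows of $Y$ form the identity, and $\|Y(k+1\colon s,:)\|_2\le u^2$. Moreover,

$$M'=t^2F^TYM_{11}Y^TF+E,\qquad\|E\|_2\le3u^2t^2|\mu| .$$

Since $\sigma_{\min}(F^TY)\ge0.9$, Weyl's inequality shows that the first $l$ eigenvalues of $M'$ have modulus at least $t^2|\mu|/2$. A corresponding unit eigenvector satisfies

$$v=M'v/\lambda=F^TYy+e,\qquad \|e\|_2\le6u^2,\quad\|y\|_2\le\|Yy\|_2\le2 .$$

Therefore $\|v(k+1\colon s)\|_2\le2\delta+8u^2\le3\delta$, and the first block in (2.4) has norm at most $3\sqrt n\,\delta$. The second block is empty unless $l=k$. In that case it obeys the same bound, because the two off-diagonal blocks of an orthogonal matrix have equal Frobenius norms. □

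## 3. The method.

We use binary floating point arithmetic with $w$-bit words, so that $\log(1/u)=O(w)$. The four basic operations and the square root have relative error at most $u$. We assume throughout that no overflow or underflow occurs.

For $\widehat X$ with nearly orthonormal columns, let $\operatorname{orth}(\widehat X)$ be the computed square factor of its Householder QR factorization, with signs chosen to make $\operatorname{diag}(R)$ positive. If this factor has order $k$, it lies within $c_0k^3u$ of an orthogonal matrix in the Frobenius norm [15, sect. 19.3]. We call any floating point matrix with this property *admissible*.

A *spectral form* is a pair $(\widehat V,\Lambda)$ with $\widehat V$ admissible and $\Lambda$ a diagonal floating point matrix. Its *value* is $V\Lambda V^T$, where $V$ is the orthogonal matrix nearest to $\widehat V$. An *SVD form* $(\widehat U,\Sigma,\widehat V)$ and its value $U\Sigma V^T$ are defined in the same way. Equations (1.2) and (1.3) refer to values. Negation and transposition are exact, and a nonsingular form is inverted by taking reciprocals of its diagonal.

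**One update.** To diagonalize $\Lambda+dzz^T$ we may assume $d>0$, changing signs if necessary. Within each group of *equal* $\lambda_j$, a Householder transformation leaves at most one nonzero $z_j$. Indices with $z_j=0$ are set aside. We do no other deflation, since the usual tolerances introduce errors of order $u\|\Lambda\|_2$.

For the remaining indices $\lambda_1<\lambda_2<\cdots$, and the eigenvalues are the zeros of $f$, where

$$f(\mu)=1+\sum_j\frac{dz_j^2}{\lambda_j-\mu},\qquad\psi(\mu)=1+\sum_j\frac{dz_j^2}{|\lambda_j-\mu|}.$$

A trial point in $(\lambda_i,\lambda_{i+1})$ is stored as an unevaluated sum $\mu=\lambda_o+\tau$, with $o\in\{i,i+1\}$ and $|\tau|\le\frac23(\lambda_{i+1}-\lambda_i)$. In the last, unbounded interval, $o=i$ and $\tau>0$. The point is accepted as $\mu_i$ if the computed values satisfy

$$|f(\mu)|\le c_1nu\,\psi(\mu). \tag{3.1}$$

An evaluation at the midpoint selects $o$. We then bisect the ordered set of floating point numbers $\tau$.

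Following [11], define $\widetilde z$, with the signs of $z$, and $W$ by

$$d\widetilde z_j^{\,2}=\frac{\prod_i(\mu_i-\lambda_j)}{\prod_{i\ne j}(\lambda_i-\lambda_j)},\qquad W_{ji}=\frac{\widetilde z_j}{\nu_i(\lambda_j-\mu_i)}, \tag{3.2}$$

where $\nu_i>0$ normalizes the $i$th column. Since the $\mu_i$ strictly interlace the $\lambda_j$, Löwner's formula shows that $\widetilde z$ is real, $W$ is orthogonal, and, exactly,

$$\Lambda+d\widetilde z\widetilde z^{\,T}=W\operatorname{diag}(\mu_i)W^T. \tag{3.3}$$

Multiplying a vector by $W^T$ requires the sums $\sum_ja_j/(\lambda_j-\mu_i)$. The fast multipole method is used for this in [12]. We use a simpler variant whose rounding errors are easy to bound.

Split the indices into those below and those at or above a middle index $o$, and treat the two halves recursively. For $i$ and $j$ in opposite halves,

$$|\lambda_j-\mu_i|=\alpha_j+\beta_i,\qquad\alpha_j=|\lambda_j-\lambda_o|,\quad\beta_i=|\mu_i-\lambda_o| .$$

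Group the $\alpha_j$ into $\{0\}$ and the intervals $[b/2,b)$, where $b$ is a power of 2. Use the expansions

$$\frac1{\alpha+\beta}=\sum_{p\ge0}\frac{(-\alpha)^p}{\beta^{p+1}},\qquad\sum_{p\ge0}\frac{(-\beta)^p}{\alpha^{p+1}},\qquad\sum_{p\ge0}\frac{(b-\alpha)^p}{(b+\beta)^{p+1}} \tag{3.4}$$

for the groups contained in $[0,\beta/2]$, the groups contained in $[2\beta,\infty)$, and the at most three other groups, respectively. Each series is truncated after $\lceil\log_2(1/u)\rceil$ terms and summed from its last term. For each $p$, the sums over $j$ are prefix sums, suffix sums, or sums over one group, and they are shared by all $i$. One product therefore costs $O(nw\log2n)$ operations.

**Sums.** Repeated updates give the following function.

```
function [V, Λ] = Accumulate(V, Λ, X, D)
% Spectral form of V Λ V^T + X D X^T, where D = diag(d_1, ..., d_m).
for i = 1:m
    z = V^T X(:,i)
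    Compute μ and W for Λ + d_i z z^T from (3.1) and (3.2).
    V = V W (row by row, using (3.4)),  Λ = diag(μ)
    if n divides i or i = m,  V = orth(V),  end
end
```

To form $M\pm N$ we pass the eigenvectors and signed eigenvalues of $N$ as $X$ and $D$. We write Rebuild$(X,D)$ for Accumulate$(I,0,X,D)$.

**Congruences.** In the next two procedures, $V$ and $\Lambda$ denote only the parts of a form that belong to its $r$ nonzero eigenvalues, in order of decreasing modulus. If a zero matrix occurs, the result is zero. Put

$$L=\lceil3\log_2(1/u)\rceil,\qquad\delta=c_2n^4uL,$$

and let $h$ be the power of 2 in $[96n\delta,192n\delta)$. The absolute constants $c_1$ and $c_2$ are fixed in section 4.

The first procedure applies an arbitrarily high power of $S_k$ in an expected $O(L)$ steps. As in [2], a small random perturbation serves to remove degeneracy.

```
function [V, Λ] = Jump(V, Λ, k, g)
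% Congruence by S_k^g, where g > L.
l = min(k, r)
repeat, each time starting from the input form
    Choose Ξ with l columns and independent entries
        uniform on {h, 2h, ..., 8n^3 h}.
    R = I + [Ξ 0]
    [V, Λ] = Rebuild(R^T V, Λ)
    for j = 1:L,  [V, Λ] = Rebuild(S_k V, Λ),  end
until the blocks (2.4) of V have Frobenius norm at most h
Set these blocks to zero.
[V, Λ] = Rebuild(V, diag(4^(g-L) I_l, I) Λ)
```

**ALGORITHM 1.** *Given a spectral form of $M$ and an SVD form of $B$, this algorithm computes a spectral form of $B^TMB$. Here $B=U_B\Sigma V_B^T$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$ and $\sigma_1\ge\dots\ge\sigma_s>0$.*

```
Write σ_i = 2^(e_i) ρ_i with e_i an integer and 1 ≤ ρ_i < 2.
P = diag(ρ_i)
[V, Λ] = Rebuild(U_B^T V, 4^(e_s) Λ)
for k = 1:s-1
    g = e_k - e_(k+1)
    if g ≤ L
        for j = 1:g,  [V, Λ] = Rebuild(S_k V, Λ),  end
    else
        [V, Λ] = Jump(V, Λ, k, g)
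    end
end
[V, Λ] = Rebuild(V_B P V, Λ)
```

Jump is called only if $\sigma_k/\sigma_{k+1}>u^{-3}$.

**General matrices.** To form $AB$ we apply Algorithm 1 to $M=A^TA$, whose spectral form is obtained by squaring the singular values of $A$. The left singular vectors are carried along as described in section 4.4. A sum is reduced to two products by

$$A\pm B=\begin{bmatrix}I&I\end{bmatrix}\begin{bmatrix}A&0\\0&\pm B\end{bmatrix}\begin{bmatrix}I\\I\end{bmatrix}, \tag{3.5}$$

where the left multiplication is done by transposing.

Table 3.1 lists the costs. Its last row uses Lemma 4.3.

**TABLE 3.1.** *Upper bounds on operation counts, omitting a factor $O(w\log2n)$. Here $\kappa=\sigma_1/\sigma_s$.*

| Operation | Count |
|---|---|
| Accumulate, $m$ terms | $(m+n)n^2$ |
| Sum or difference | $n^3$ |
| Inverse | $n$ |
| Congruence or product (expected) | $n^3\big(1+\min(\log\kappa,\ n\log(1/u))\big)$ |

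## 4. Rounding error analysis.

In each lemma we assume that the stated error bound is below a sufficiently small absolute constant. No higher order terms are neglected.

### 4.1. One update.

The bound for $\widetilde z$ below is essentially that of Gu and Eisenstat [11]. We give the proof because everything depends on $\Lambda$ not being perturbed in (3.3), and on $\|\Lambda\|_2$ not entering the bound.

**LEMMA 4.1.** *For $c_1$ large enough, the root finding ends after $O(n^2w)$ operations, and (3.3) holds with $\|\widetilde z-z\|_2=O(n^{3/2}u)\|z\|_2$. For any floating point vector $a$, the product $W^Ta$ is computed with error $O(n^{3/2}u)\|a\|_2$.*

*Proof.* The Householder transformations commute with $\Lambda$, and we include them in $W$. They contribute normwise relative errors $O(nu)$ to $z$ and to $W^Ta$. It remains to treat the deflated problem.

At any trial point, $|\lambda_j-\lambda_o|+|\tau|\le5|\lambda_j-\mu|$ for all $j$. Hence $\lambda_j-\mu=(\lambda_j-\lambda_o)-\tau$ is computed with relative error $O(u)$, and $f$ with error $O(nu)\psi$. Also, a relative change $O(u)$ in $\tau$ changes $f$ by $O(u)\psi$. For large $c_1$, the sign of $f$ is therefore correct at every rejected point, and the floating point neighbors of the exact $\tau$ are accepted. Each bisection ends in $O(w)$ steps.

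At an accepted point $|f|\le\theta\psi$ with $\theta=O(nu)$. Since $\psi\le|f|+2(\psi-1)$, it follows that $|f|\le3\theta(\psi-1)$.

Let $y_j=z_j^2/\widetilde z_j-\widetilde z_j$. Each $\mu_i$ is an exact root of the secular equation for $\widetilde z$, so

$$f(\mu_i)=d\nu_i(W^Ty)_i,\qquad\psi(\mu_i)-1=d\nu_i\sum_j|W_{ji}|\,|y_j+\widetilde z_j|\le d\nu_i\|y+\widetilde z\|_2 .$$

Thus $\|y\|_2\le3\theta\sqrt n\,(\|y\|_2+\|\widetilde z\|_2)$. As $z_j$ and $\widetilde z_j$ have the same sign, $|z_j-\widetilde z_j|\le|y_j|$, and the bound for $\widetilde z$ follows.

The numbers $\widetilde z_j$ and $\nu_i$ are computed with relative error $O(nu)$, and $\alpha_j$ and $\beta_i$ with relative error $O(u)$. The $p$th term of each series in (3.4) has modulus at most $2^{1-p}/(\alpha+\beta)$ and undergoes $O(n+p)$ roundings. The truncation and rounding errors in $W^Ta$ are therefore bounded componentwise by $O(nu)|W|^T|a|$. Since $\|W\|_F\le\sqrt n$, the result follows. □

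### 4.2. Sums.

**LEMMA 4.2.** *Let the input form of Accumulate have value $M$, and let $X=[x_1,\dots,x_m]$, where $m$ may exceed $n$. With $\eta=O((m+n)n^2u)$, the output has value*

$$T^T\Big(M+\sum_{i=1}^md_i\widetilde x_i\widetilde x_i^{\,T}\Big)T,\qquad T\in\mathcal T(\eta),\quad\|\widetilde x_i-x_i\|_2\le\eta\|x_i\|_2 .$$

*Proof.* We first record a property of orth. Suppose $\|\widehat X-X\|_F\le\xi$, where $X$ has orthonormal columns and $\xi\ge n^3u$ is small. By [15, Thm. 19.4], $\widehat X+\Delta=QR$ with $Q^TQ=I$ and $\|\Delta\|_F=O(n^3u)$. Then $\|R^TR-I\|_F=O(\xi)$, so $\|R-I\|_F=O(\xi)$ by (2.2) and the uniqueness of LU factorization. Hence the leading columns of $\operatorname{orth}(\widehat X)$ are within $O(\xi)$ of $X$.

Consider a batch of at most $n$ updates between calls of orth. Let $V_0$ be the exact orthogonal factor at its start, and put $V_i=V_{i-1}W_i$. By Lemma 4.1, each update increases $\|\widehat V_i-V_i\|_F$ by $O(n^2u)$, so this distance remains $O(n^3u)$. Consequently $x_i'=V_{i-1}\widetilde z$ satisfies $\|x_i'-x_i\|_2=O(n^3u)\|x_i\|_2$.

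The stored eigenvalues are $\mu_j(1+\delta_j)$ with $|\delta_j|\le u$. By (3.3), $M_i=V_i\Lambda_iV_i^T$ therefore satisfies

$$M_i=T_i^T(M_{i-1}+d_ix_i'x_i'^{\,T})T_i,\qquad T_i=V_i\operatorname{diag}\big((1+\delta_j)^{1/2}\big)V_i^T. \tag{4.1}$$

At the end of the batch, orth replaces $V_i$ by an orthogonal matrix $V'$ within $O(n^3u)$ of it. We include the factor $V_iV'^T$ in that step's $T_i$.

Now number the updates consecutively over all batches. Put $T=T_1\cdots T_m$ and $\widetilde x_i=(T_1\cdots T_{i-1})^{-T}x_i'$. The identity follows from (4.1) by induction, and all the partial products lie in $\mathcal T(O((m+n)n^2u))$. □

Let $\zeta=O(n^4u)$, with a sufficiently large constant. For $M\pm N$, the matrix $[\widetilde x_i]$ is within $\zeta$ of the orthogonal eigenvector matrix of $N$. By (2.1), the first line of (1.2) holds with $T_1,T_2\in\mathcal T(O(\zeta))$.

We also need the following consequence. Let $X$ have at most $n$ columns, with $\|X\|_2\le3$ and $\|\widehat X-X\|_F=O(n^3u)$. Putting $\widetilde X=T^T[\widetilde x_i]$, we find that

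$$\text{Rebuild}(\widehat X,D)\text{ has value }\widetilde XD\widetilde X^T,\qquad\|\widetilde X-X\|_F\le\zeta. \tag{4.2}$$

If $X$ also has full column rank and $\sigma_{\min}(X)\ge1/2$, then (2.1) gives

$$\widetilde X=T^TX\quad\text{for some }T\in\mathcal T(O(\zeta)). \tag{4.3}$$

### 4.3. Congruences.

**LEMMA 4.3.** *Each trial in Jump succeeds with probability at least $1/2$. Whatever the random choices, the form returned by Algorithm 1 has value $(T_1BT_2)^TM(T_1BT_2)$ with $T_1,T_2\in\mathcal T(O(n^{10}uL))$. If Jump is not called, the bound improves to $O(n^5uL)$.*

*Proof.* We show that each call of Rebuild performs an exact congruence $M\mapsto K^TMK$ on values, and we identify $K$.

In the first call, (4.2) gives $\widetilde X=U_B^TV+E=(T_aU_B)^TV$, where $T_a=I+VE^TU_B^T$. Hence $K=2^{e_s}T_aU_B$. No assumption on the rank of $U_B^TV$ is needed here.

To all other calls (4.3) applies. With argument $S_kV$ we get $K=S_kT$, with $R^TV$ we get $K=RT$, and in the last call $K=PV_B^TT_b$. All these factors $T$, $T_a$, $T_b$ lie in $\mathcal T(O(\zeta))$. Also $\|R-I\|_F\le8n^4h=O(n^5\delta)$.

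*Probability of success.* Let $M$ now denote the value passed to Jump. By Lemma 2.1, for $c_2$ large enough, a trial performs the congruence by

$$RT'S_k^LF,\qquad\|T'-I\|_F,\ \|F-I\|_F\le\delta .$$

The polynomial $\phi(Z)=\det(Z^TMZ)$ on $s\times l$ matrices is nonzero because $l\le r$. By the Cauchy–Binet formula it has degree at most 2 in each entry, and its total degree is $2l$. By Lemma 2.2, with probability at least $1/2$ it has no zero within $h/(16n)\ge6\delta$ of $RE_l=E_l+\Xi$.

Suppose this event occurs. If $\|Z-E_l\|_F\le\delta$, then

$$\|RT'Z-RE_l\|_F\le\|R\|_2(\|T'\|_2+1)\delta\le6\delta .$$

So $(RT')^TM(RT')$ satisfies (2.3), however the rounding errors in $T'$ depend on $\Xi$. By Lemma 2.3, the blocks tested have norm at most $5\sqrt n\,\delta+c_0n^3u<h/2$, and the trial succeeds.

*Effect of a successful trial.* After any successful trial, the matrix $X$ obtained by zeroing the blocks satisfies $\|X-V\|_F\le2h$. Hence $X=T_c^TV$ with $T_c\in\mathcal T(4h)$. Its zero pattern gives

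$$X\operatorname{diag}(2^{g-L}I_l,I)=S_k^{g-L}X .$$

The last call in Jump therefore has $K=T_cS_k^{g-L}T$.

*The whole algorithm.* The loop in Algorithm 1 performs the congruence by a product of graded matrices and matrices near the identity. The graded factors multiply to $2^{-e_s}\Sigma P^{-1}$. The distances of the other factors from $I$ sum to $O(n^6\delta)=O(n^{10}uL)$, or to $O(nL\zeta)$ if Jump is not called. Failed trials are discarded and contribute nothing. By Lemma 2.1, the overall congruence is by

$$T_aU_BT'\,\Sigma\,(P^{-1}T''P)V_B^TT_b .$$

Now $\kappa_2(P)\le2$ and $U_BT'=(I+U_B(T'-I)U_B^T)U_B$, with a similar identity for $V_B$. This matrix thus has the form $T_1BT_2$ with the stated bounds. □

### 4.4. General matrices.

Suppose all $d_i$ are positive in a call of Rebuild. Restricting to the nonzero eigenvalues, we may write (4.2) as

$$D^{1/2}\widetilde X^T=U\Lambda^{1/2}V^T,\qquad U^TU=I. \tag{4.4}$$

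We claim that $U$ can be computed to within $O(\zeta)$ at no change in the order of the cost.

By (3.3),

$$\begin{bmatrix}\Lambda^{1/2}\\ d^{1/2}\widetilde z^{\,T}\end{bmatrix}=\Omega\operatorname{diag}(\mu_i^{1/2})W^T,$$

where the columns of $\Omega$ with $\mu_i\ne0$ are orthonormal and the others are taken to be zero. On the deflated problem all $\mu_i$ are positive. By (3.2) and the secular equation, column $i$ of $\Omega$ has entries $(\lambda_j/\mu_i)^{1/2}W_{ji}$ and last entry $-1/(\nu_i\sqrt{d\mu_i})$. The indices set aside give unit or zero columns, and the Householder transformations, which commute with $\Lambda$, are included as for $W$.

Apart from its last row, $\Omega$ is thus a row and column scaling of $W$ by accurately known factors. The proof of Lemma 4.1 applies to products with $\Omega$ as well.

Define $U_i=\operatorname{diag}(U_{i-1},1)\Omega_i$, starting from a matrix with no rows. Then $C_i=U_i\Lambda_i^{1/2}V_i^T$ satisfies the factored version of (4.1),

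$$C_i=\begin{bmatrix}C_{i-1}\\ d_i^{1/2}x_i'^{\,T}\end{bmatrix}T_i .$$

Hence $C_m=D^{1/2}\widetilde X^T$, and $U$ consists of the columns of $U_m$ that belong to nonzero eigenvalues. Since $\|\Omega_i\|_2\le1$, the errors in the recurrence for $U_i$ add, and each is $O(n^2u)$. This proves the claim.

Now run Algorithm 1 on $A^TA$, where $A=U_A\Sigma_AV_A^T$. Rounding $\Sigma_A^2$ replaces $A$ by $AT$ with $T\in\mathcal T(O(nu))$. For every call of Rebuild, the formulas in the proof of Lemma 4.3 give

$$D^{1/2}\widetilde X^T=\Lambda_{\rm old}^{1/2}V_{\rm old}^TK .$$

Let $U^{(1)},\dots,U^{(N)}$ be the factors (4.4) of the $N=O(nL)$ calls that are not discarded. Then

$$AT\,T_1BT_2=\big(U_AU^{(1)}\cdots U^{(N)}\big)\Lambda^{1/2}V^T .$$

The matrix in parentheses has orthonormal columns and is computed with error $O(N\zeta)$. We apply orth to it and take the square roots of the eigenvalues. By (2.1), these steps multiply the result on the left by a matrix in $\mathcal T(O(N\zeta))$. This proves the product rule in (1.3).

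In (3.5) the SVD forms of the three factors are known, up to multiplicative errors $O(nu)$ from rounding $\sqrt2$. A small multiplicative perturbation of $[\,I\ \ I\,]$ has the form $[\,T\ \ T'\,]$, with $T$ and $T'$ comparably close to $I$. Two applications of the product rule, in dimension at most $2n$, therefore give the sum rule in (1.3).

Finally, inversion changes each eigenvalue or singular value of the exact inverse by a relative amount at most $u$. As in (4.1), this is a multiplicative error in $\mathcal T(O(nu))$.

We have proved the following result.

**THEOREM 4.4.** *There is an absolute constant $c$ with the following property. Let the operands be spectral or SVD forms of dimensions at most $n$, nonsingular in the case of inversion. Assume that no overflow or underflow occurs and that*

$$\epsilon=cn^{10}u\log(1/u)\le1 .$$

*Then the algorithms of section 3 terminate with probability 1, at the costs in Table 3.1. Every form they return satisfies (1.2) or (1.3) with all $T_i\in\mathcal T(\epsilon)$.*

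*Random numbers are used only in a congruence or product for which two consecutive nonzero singular values of $B$ have ratio greater than $u^{-3}$. In all other cases $n^{10}$ may be replaced by $n^5$.*

### 4.5. Combining operations.

A *formula* is a rooted tree whose leaves are spectral or SVD forms and whose other nodes are transpositions or operations from (1.2) and (1.3). Each occurrence of an operand is a separate leaf. Evaluation *breaks down* if it has to invert a form with an exactly zero eigenvalue or singular value.

An *$\alpha$-perturbation* of a matrix held in spectral form is $T^TMT$, and of one held in SVD form it is $TAT'$, where $T,T'\in\mathcal T(\alpha)$.

**THEOREM 4.5.** *Under the assumptions of Theorem 4.4, let a formula of depth $d$ be evaluated without breakdown. Then there are $d\epsilon$-perturbations of the leaves for which*

1. *the formula is defined, and its exact value is the computed value;*
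2. *the exact value of every subformula is a $d\epsilon$-perturbation of its computed value.*

*If only the operations (1.2) occur and every $B$ is a leaf, then $d$ may be replaced by one plus the largest number of consecutive additions, subtractions and inversions on a path.*

*Proof.* Working down from the root, we assign to each node a target, which is a perturbation of its computed value. The target of the root is its computed value. We choose the targets of the children so that the exact operation on them gives the target of the parent. Below, the $T_i$ are those of (1.2) or (1.3) at the node in question.

Suppose the target is the computed value transformed by congruence with $T$.

- At a sum or difference, transform the children by $T_1T$ and $T_2T$.
- At an inverse, transform the child by $(T_1T)^{-T}$.
- At a congruence, replace $B$ by $T_1BT_2T$ and leave $M$ unchanged.

Suppose instead that the target is the computed value multiplied by $T$ on the left and $T'$ on the right.

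- At a sum or difference, use $TT_1AT_2T'$ and $TT_3BT_4T'$.
- At a product, use $TT_1AT_2$ and $BT_3T'$.
- At an inverse, use $(T_1T')^{-1}AT^{-1}$.
- At a transposition, use $T'^TAT^T$.

In each case the size of the perturbation grows by at most $\epsilon$ from parent to child. Targets have the same rank as computed values, so the required inverses exist. By induction from the leaves, every target is the exact value of its perturbed subformula.

For the last assertion, note that the size is reset to zero at the symmetric child of each congruence. □

If breakdown occurs, the theorem applies to the subformula that was to be inverted. It shows that this subformula is exactly singular for some $d\epsilon$-perturbation of its leaves.

A $d\epsilon$-perturbation changes a matrix by at most $e^{2d\epsilon}-1$ relative to its 2-norm, and the same holds for its inverse. It also preserves rank and, for spectral forms, symmetry and inertia. For $d\epsilon\le 1$, Theorem 4.5 is therefore stronger than normwise backward stability. An operand given by its entries is first converted by a standard SVD or symmetric eigensolver, which adds the normwise backward error of that one computation.

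## 5. Applications.

We return to (1.1). Let $a_i^T$ be the rows of $A$, and apply Lemma 4.2 to Rebuild$(A^T,J)$. The factor $T$ can be absorbed into the rows by putting $a_i+\Delta a_i=T^T\widetilde x_i$.

**COROLLARY 5.1.** *Let $A\in\mathbb R^{m\times n}$ be any floating point matrix and $J$ any signature matrix. Assume that $(m+n)n^2u$ is sufficiently small and that no overflow or underflow occurs. In $O((m+n)n^2w\log2n)$ operations, and without random numbers, Rebuild$(A^T,J)$ computes $\widehat V$ and $\Lambda$ such that*

$$(A+\Delta A)^TJ(A+\Delta A)=V\Lambda V^T,\qquad\|\Delta a_i\|_2=O((m+n)n^2u)\|a_i\|_2\quad(i=1\colon m),$$

*where $V$ is orthogonal and $\|\widehat V-V\|_F=O(n^3u)$.*

If $\Lambda$ is nonsingular, then

$$A+\Delta A=H|\Lambda|^{1/2}V^T,\qquad H^TJH=\operatorname{sign}(\Lambda),$$

is an exact hyperbolic SVD. We do not compute $H$, and its norm does not enter the bound.

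In contrast to the result for the triangular factorization in [4, sect. 4.3], this bound is row-wise and requires neither definiteness nor a condition on $A_1$. Rows may be updated and downdated in any order, and the intermediate matrices may be singular or indefinite. The signs of $\Lambda$ also decide whether the indefinite least squares problem has a unique solution. The answer is correct unless a row-wise perturbation of the stated size can change it.

The remaining examples are under the assumptions of Theorem 4.5.

For the generalized hyperbolic SVD with $B$ nonsingular, evaluate $B^{-T}(A^TJA)B^{-1}$ by two congruences. The computed numbers are the exact eigenvalues of a single pencil $\widetilde A^TJ\widetilde A-\lambda\widetilde B^T\widetilde B$, where $\widetilde A$ and $\widetilde B$ are $O(\epsilon)$-perturbations of $A$ and $B$.

The Riccati recursion of $H^\infty$ estimation [14] has the form

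$$P_{k+1}=F_k\big(P_k^{-1}+A_k^TJA_k\big)^{-1}F_k^T+G_kG_k^T .$$

At most four additions and inversions occur consecutively. Barring breakdown, there is thus one set of $5\epsilon$-perturbations of $P_0$ and of the $F_k$, $A_k$, $G_k$ whose exact iterates are $5\epsilon$-perturbations of all the computed $P_k$. The matrix $J$ is unchanged, and the bound does not depend on the number of steps.

For $(I+B_N\cdots B_1)^{-1}$, the computed SVD form is exact for $(N+1)\epsilon$-perturbations of $I$ and of the $B_j$, whatever the conditioning of the partial products.

Three limitations should be noted. First, repeated operands are perturbed independently, so a formula such as $(A^TJA)^{-1}A^TJb$ is not shown to be backward stable with respect to a single $A$. Second, our results concern the algorithms of section 3 and say nothing new about the stability of the algorithm in [4]. Third, the powers of $n$ are crude worst-case bounds, too large to be informative in double precision unless $n$ is small, and we have not tested the algorithms numerically.
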